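# The Minimax Price of Function Approximation in Offline Reinforcement Learning with Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the suboptimality of offline reinforcement learning (RL) with instrumental variables depends on the function classes given to the learner. Fu et al. (2022) use five classes, which model the policies, the state-value functions, a density ratio, the compliance and the instrument propensity. They obtain the rate $\sqrt{\mathfrak C/n}$, where $\mathfrak C$ is the sum of the five entropies. Under the assumptions of their value-function-based method, we show that the minimax suboptimality from $n$ transitions is, up to logarithmic factors,
$$\sqrt{\min\{\mathfrak C_\Pi,\mathfrak C_{\mathcal V}\}/n}+\mathfrak C/n,$$
where $\mathfrak C_\Pi$ and $\mathfrak C_{\mathcal V}$ are the entropies of the policy and value classes. Thus the sum under the square root can be replaced by the smaller of two of its terms. Six lower bounds show that nothing further can be removed. If the density ratios of all policies are also realizable, the policy class may be arbitrary and does not enter the bound at all.

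## 1 Introduction

Offline RL learns a policy from data collected by another decision maker, who may have acted on information that was never recorded. The recorded actions are then confounded, and the data may also miss the states that other policies would visit. Fu et al. (2022) address both problems by combining an instrumental variable (IV) with pessimism.

Their learner receives a policy class $\Pi$, a class $\mathcal V$ of state-value functions, a class $\mathcal W$ of density ratios, and classes $\mathcal F_0,\mathcal F_1$ for the compliance and the IV propensity. Their value function (VF)-based method assumes that $\mathcal V$ contains the value function of every policy in $\Pi$ and that $\mathcal W$ contains the density ratio of an optimal one. Up to logarithms, it has suboptimality $\sqrt{\mathfrak C/n}$, where
$$\mathfrak C=\mathfrak C_\Pi+\mathfrak C_{\mathcal V}+\mathfrak C_{\mathcal W}+\mathfrak C_{\mathcal F_0}+\mathfrak C_{\mathcal F_1}.$$

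The exponent of $n$ cannot be improved, but it is not clear which of the five entropies belong under the square root. There are two obstacles to removing any of them. (i) Nuisance errors are usually made second order by orthogonal scores. These need additional regression models and convergence rates for the nuisances, neither of which is assumed here. (ii) A state-value function does not specify an action. Hence a small $\mathcal V$ can coexist with an enormous $\Pi$, whose members have to be compared using noisy rewards.

For obstacle (i), we correct the IV weights twice by moment matching between folds of the data. We also test a few quadratic moments, which certify a value function and a density ratio together.

For obstacle (ii), we use the Bellman equations of a few policies as control variates for an optimal one. Doing so requires the exact value functions of those few policies, so we try every possible assignment. The cost of trying them is proportional to $\mathfrak C_{\mathcal V}$, and it halves the entropy of the list of candidate policies. Repeating this step brings the entropy of the list down to the order of $\mathfrak C_{\mathcal V}$.

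Table 1 summarizes the results, including one for the assumptions of the marginalized importance sampling (MIS)-based method of Fu et al.

| Realizability | Fu et al. (2022) | This paper |
|---|---|---|
| VF: all $V^\pi$, and $w^{\pi^*}$ | $\sqrt{\mathfrak C/n}$ | minimax rate $\sqrt{\min\{\mathfrak C_\Pi,\mathfrak C_{\mathcal V}\}/n}+\mathfrak C/n$ |
| Both: all $V^\pi$ and all $w^\pi$ | $\sqrt{\mathfrak C/n}$ | upper bound with no dependence on $\Pi$ |
| MIS: all $w^\pi$, and $V^{\pi^*}$ | $\sqrt{\mathfrak C/n}$ | lower bound $\sqrt{\mathfrak C_\Pi/n}$, with all other classes of bounded size |

*Table 1: Suboptimality up to logarithmic factors. The discount factor, the number of actions, and the coverage and instrument-strength constants are fixed.*

**Contribution.** First, we reduce the sample complexity under the VF assumptions from $\mathfrak C/\epsilon^2$ to $\min\{\mathfrak C_\Pi,\mathfrak C_{\mathcal V}\}/\epsilon^2+\mathfrak C/\epsilon$. For example, if one of $\mathfrak C_\Pi,\mathfrak C_{\mathcal V}$ is bounded and the other four entropies are $\sqrt n$, the rate improves from $n^{-1/4}$ to $n^{-1/2}$. Second, we prove that each term is necessary. Each of the five terms of order $1/n$ is forced while the other four classes have bounded size. Third, we show that realizability of state values, unlike realizability of density ratios, removes the first-order cost of a large policy class. To our knowledge this is new even without confounding.

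**Related Work.** The independent compliance condition comes from Wang and Tchetgen Tchetgen (2018). Xu et al. (2023) construct an efficient IV estimator of the value of one policy, using additional models and assumed nuisance rates.

Without confounding, Jiang and Huang (2020), Zhu et al. (2023) and Li et al. (2026) study pessimism with realizable values and weights. The finite-sample bounds in this line of work place the policy, value and weight entropies together under the square root. With action-value functions, one can build the policy class from the value class (Xie et al., 2021). State-value functions do not allow this.

Higher-order dependence on nuisance errors is known in several settings. Athey and Wager (2021) obtain it for single-stage policy learning with full overlap, and Uehara et al. (2021) for policy evaluation under completeness. Closest to our screening step, van der Laan and Kallus (2025, 2026) use stability in the target policy's occupancy norm to evaluate a policy without completeness. That stability goes back to Tsitsiklis and Van Roy (1997).

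Our correction of the IV weights builds on minimax balancing (Hirshberg and Wager, 2021). Gu et al. (2026) and Gu (2026) show that balancing can remove a first-order nuisance error without an auxiliary regression model. We use that idea for two interacting nuisances, with a bound that adapts to the variance. The grouping rule in §4.3 is related to barycentric spanners (Awerbuch and Kleinberg, 2008). Three of our lower bounds adapt the hidden-subset construction of Foster et al. (2022).

**Roadmap.** Sections 2 and 3 give the model and assumptions. Section 4 describes the method, and Section 5 states the upper and lower bounds. The proofs are completed in the appendices.

## 2 Confounded Markov Decision Processes

**Confounded MDPs.** The action and the IV take values in $[K]$, where $K\ge2$. At a state $s$, a memoryless unobserved confounder $U$ is drawn from a law that depends only on $s$. Independently of $U$, the IV is drawn as $Z\sim\Theta^*(s,\cdot)$. The behavior policy draws $A\sim b(\cdot\mid s,U,Z)$. The reward $R\in[-1,1]$ and the next state $S'$ are then drawn given $(s,U,A)$. We write $\mathbb E_a[\cdot\mid s]$ for the expectation over $(R,S')$ when the action at $s$ is set to $a$ by intervention.

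The data are $n$ independent transitions $(S,Z,A,R,S')$ with $S\sim\mu$. This is the sampling model of Fu et al. with trajectories of length $T=1$. Corollary 5.7 treats every $T$.

**Value Function and Performance Metric.** Fix $\gamma\in(0,1)$ and a known initial law $\nu$. A policy $\pi(a\mid s)$ has discounted value function $V^\pi$, normalized discounted state occupancy $d^\pi$, and density ratio $w^\pi=\mathrm d d^\pi/\mathrm d\mu$ when this exists. Let $J(\pi)=(1-\gamma)\nu(V^\pi)$, where $\nu(g)=\int g\,\mathrm d\nu$. For $\pi^*\in\arg\max_{\pi\in\Pi}J(\pi)$, define $\mathsf{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

**Notation.** The letter $c$, and the constants in $\lesssim$ and $O(\cdot)$, depend only on $\gamma$, $K$ and the constants $C_*,C_\Delta,C_\Theta$ below. We write $\mathbb E$ for expectation under the data law, $\hat{\mathbb E}$ for an average over one fold of the data, and $\|\phi\|^2=\mathbb E\phi^2$. Inside an expectation, a function $g$ of the state means $g(S)$, and $g'$ means $g(S')$. The temporal difference of $v$ is $\delta_v=R+\gamma v'-v$.

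## 3 Assumptions and Identification Results

Let $\xi(z,a)$ equal $1$ if $z=a$ and $-1/(K-1)$ otherwise. This is the inner product of the simplex codes used by Fu et al.

**Assumption 3.1 (Independent compliance).** The contrast $\sum_z\xi(z,a)\,b(a\mid s,U,z)=\Delta^*(s,a)$ does not depend on $U$.

**Assumption 3.2 (Function classes).**

(a) Each $\mathcal H\in\{\Pi,\mathcal V,\mathcal W,\mathcal F_0,\mathcal F_1\}$ contains, for every $\epsilon\le1/2$, a sup-norm $\epsilon$-net of size at most $(1/\epsilon)^{\mathfrak C_{\mathcal H}}$, where $\mathfrak C_{\mathcal H}\ge4$.

(b) The members of $\mathcal V,\mathcal W,\mathcal F_0,\mathcal F_1$ satisfy, respectively, $|v|\le1/(1-\gamma)$, $|w|\le C_*$, $C_\Delta^{-1}\le|\Delta|\le1$ and $C_\Theta^{-1}\le\Theta\le1$.

**Assumption 3.3 (Realizability).** We have $V^\pi\in\mathcal V$ for all $\pi\in\Pi$, and $w^{\pi^*}\in\mathcal W$ for some maximizer $\pi^*$. Also $\Delta^*\in\mathcal F_0$ and $\Theta^*\in\mathcal F_1$.

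These follow from the assumptions of the VF-based method, after changing the entropies by constant factors. Fu et al. further assume that $\mathcal W$ is symmetric, that $V^\pi$ is Lipschitz in $\pi$, and that the chain is geometrically ergodic. Our hard instances satisfy these conditions too. Their assumed confidence sets for $\Delta^*$ and $\Theta^*$ are replaced by Lemma 5.1.

For a bounded function $\phi(s,a,r,s')$, define
$$M(\phi)=\int\sum_a\mathbb E_a[\phi(s,a,R,S')\mid s]\,\mu(\mathrm ds),\qquad \rho^*=\frac{\xi(Z,A)}{\Delta^*(S,A)\,\Theta^*(S,Z)}.$$
The first part of the next lemma is the identification formula of Fu et al.

**Lemma 3.4.** We have $\mathbb E[\rho^*\phi\mid S=s]=\sum_a\mathbb E_a[\phi\mid s]$, so $M(\phi)=\mathbb E[\rho^*\phi]$. If $\phi\ge0$, then $\mathbb E\phi\le M(\phi)\le C_\Delta C_\Theta\,\mathbb E\phi$.

*Proof.* Condition on $(S,U)$ and sum over $Z$. By Assumption 3.1, each action receives total weight one. The inequalities follow from $b\le1$ and $|\rho^*|\le C_\Delta C_\Theta$. ∎

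## 4 Instrumental-Variable-Assisted RL with Screening and Thinning

Split the data into folds of size $m=\lfloor n/(10+4\log_2n)\rfloor$. Every step below uses fresh folds. Put
$$\eta^2=\mathfrak C\log(m)/m .$$
We assume $m\ge3$ and $\eta\le1$, since otherwise the claimed bound is trivial.

Replace each class by a $(1/m)$-net contained in it, and each $w$ by its positive part. Denote the nets by $\bar\Pi,\bar{\mathcal V},\bar{\mathcal W},\bar{\mathcal F}_0,\bar{\mathcal F}_1$. For $\pi\in\bar\Pi$, let $v^\pi\in\bar{\mathcal V}$ be a fixed point of the net within $1/m$ of $V^\pi$. The learner does not know $v^\pi$. The constants $c_0,c_1,c_2$ below are sufficiently large.

### 4.1 Debiased Estimation

On one fold, regress $(\mathbb 1\{Z=z\})_z$ on $S$ by least squares over $\bar{\mathcal F}_1$, obtaining $\hat\Theta$. On a second fold, regress $(\xi(Z,a)\mathbb 1\{A=a\}/\hat\Theta(S,Z))_a$ on $S$ over $\bar{\mathcal F}_0$, obtaining $\hat\Delta$. Let $\mathcal C_1$ and $\mathcal C_0$ be the respective sets of functions whose empirical loss is within $c_0\eta^2$ of the minimum. Let $\hat\rho$ be $\rho^*$ with $(\hat\Delta,\hat\Theta)$ substituted. Finally, let $\mathcal G$ consist of the functions
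$$\frac{\Delta(\cdot,a)}{\hat\Delta(\cdot,a)}-1,\qquad\frac{\Theta(\cdot,z)}{\hat\Theta(\cdot,z)}-1\qquad(\Delta\in\mathcal C_0,\ \Theta\in\mathcal C_1,\ a,z\in[K]).$$

Fix $\lambda\in(0,1]$. Suppose weights $\alpha\in[-\Lambda,\Lambda]^m$ are attached to the observations of one fold. Their *transport* to another fold, with average $\hat{\mathbb E}'$, is a minimizer over $\beta\in[-\Lambda,\Lambda]^m$ of
$$\lambda\hat{\mathbb E}'\beta^2+\max_{g\in\mathcal G}\big|\hat{\mathbb E}[\alpha g]-\hat{\mathbb E}'[\beta g]\big|.\tag{1}$$
It depends on the receiving fold only through its states. Weights in $\mathbb R^K$ are transported coordinatewise.

To estimate $M(\phi)$ for $|\phi|\le1$, take three folds, and let $\mathbf e_k$ be the $k$-th unit vector. Perform three transports:

- Transport $\hat\rho\phi\,\mathbf e_A$ from fold 1 to fold 2, obtaining $\beta$.
- Transport $\hat\rho\phi\,\mathbf e_Z$ from fold 1 to fold 3, obtaining $\beta^{(1)}$.
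- Transport $\hat\rho\,\beta(A)\mathbf e_Z$ from fold 2 to fold 3, obtaining $\beta^{(2)}$.

The first two use $\Lambda=C_\Delta C_\Theta$, and the third uses $\Lambda=(C_\Delta C_\Theta)^2$. With $\omega=\beta^{(1)}-\beta^{(2)}$, set
$$\hat M_\lambda(\phi)=\hat{\mathbb E}_1[\hat\rho\phi]-\hat{\mathbb E}_2\big[\hat\rho\beta(A)-\mathbf 1^\top\beta\big]-\hat{\mathbb E}_3\big[\omega(Z)/\hat\Theta(S,Z)-\mathbf 1^\top\omega\big].$$

### 4.2 Screening

For $(\pi,w)\in\bar\Pi\times\bar{\mathcal W}$, write $p(s,a)=w(s)\pi(a\mid s)$ and
$$F_p(g)=M\big(p\,(g-\gamma g')\big)-(1-\gamma)\nu(g),\qquad\mathcal E_p(f)=M\big(p\,(f^2+f'^2)\big).$$
The residual $F_p$ vanishes when $w=w^\pi$.

On one fold, estimate $M(\phi)$ by $\tilde M(\phi)=\hat{\mathbb E}[\hat\rho\phi]$, and define $\tilde F_p$ accordingly. Let $\hat{\mathcal E}_p(f)=\hat{\mathbb E}[p(f^2+f'^2)]$. Accept a triple $(\pi,w,v)\in\bar\Pi\times\bar{\mathcal W}\times\bar{\mathcal V}$ if, for every $f\in\bar{\mathcal V}-v$,
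$$\max\big\{|\tilde F_p(f)|,\ |\tilde F_p(f^2)|,\ |\tilde M(pf\delta_v)|\big\}\le c_1\Big(\eta\,\hat{\mathcal E}_p(f)^{1/2}+\eta^2\Big).\tag{2}$$

Form a list $I$ containing one accepted triple $i=(\pi_i,w_i,v_i)$ for each policy that has one. Its doubly robust value is
$$L_i=(1-\gamma)\nu(v_i)+M(p_i\delta_{v_i}).$$

### 4.3 Thinning

This stage shortens the list, and is run only if $\mathfrak C_{\mathcal V}<\mathfrak C_\Pi$. It uses the following rule for expressing a vector through earlier ones.

**Grouping Rule.** Vectors $x_1,x_2,\ldots\in\mathbb R^K$ arrive one at a time and are placed in groups $1,2,\ldots$, which are initially empty. Group $g$ has the matrix
$$\Sigma_g=m^{-1}\mathrm{Id}+\sum_{k\in\text{group }g}x_kx_k^\top .$$
A vector $x$ with $|x|^2\le1/m$ joins no group. Any other vector joins the first group $g$ with $x^\top\Sigma_g^{-1}x>1$. If $g\ge2$, it receives the coefficient $\theta_k=x_k^\top\Sigma_{g-1}^{-1}x$ for each $k$ currently in group $g-1$. All other coefficients are zero.

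Put
$$G=K\log_2(1+C_*^2m^2),\qquad B=\frac{2C_*(1+\sqrt G)}{1-\gamma},\qquad h=(\mathfrak C_{\mathcal V}+1)\log m .$$
A round has an integer parameter $D$. Consider each $v$ for which $I_v=\{i\in I:v_i=v\}$ is nonempty, and each *guess* $(\tilde v_1,\ldots,\tilde v_D)\in\bar{\mathcal V}^D$. We select *anchors* $j_1,\ldots,j_D\in I_v$ as follows, using the same folds and random numbers for all guesses.

1. **Scores.** Given $j_1,\ldots,j_{t-1}$, define for $i\in I_v$
$$\phi_{t,i}=B^{-1}\Big(p_i\delta_v-\sum_{k<t}\theta_k(S)\,p_{j_k}\delta_{\tilde v_k}\Big).\tag{3}$$
Here $\theta_k(s)$ are the coefficients that $p_i(s,\cdot)$ would receive on arriving after $p_{j_1}(s,\cdot),\ldots,p_{j_{t-1}}(s,\cdot)$.

2. **Anchors.** Divide one fold into $D$ blocks of size $\lfloor m/D\rfloor$. Maintain weights on $I_v$, initially equal. On reading an observation $X$ in block $t$, multiply the weight of $i$ by $\exp(\phi_{t,i}(X)^2)$. Draw $j_t$ from the average of the normalized weight vectors held just before each observation of block $t$.

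3. **Pessimistic choice.** Take three more folds and $\lambda=\min\{1,D\sqrt{h/m}\}$. For each $t\le D$, keep one $i\in I_v$ maximizing
$$\hat M_\lambda(\phi_{t,i})-c_2\lambda\hat{\mathbb E}_1\phi_{t,i}^2 .$$

The kept triples form the new list. The first round uses the smallest $D\in\{1,2,4,\ldots\}$ with $\mathfrak C_\Pi\log m\le4Dh$. We halve $D$ after each round, and stop after the round with $D=1$. In every round,
$$Dh\le m\eta^2\le m.\tag{4}$$

### 4.4 Output

Let $k_0=2(\min\{\mathfrak C_\Pi,\mathfrak C_{\mathcal V}\}+1)\log m$ and $\lambda=\sqrt{k_0/m}\le1$. Using three final folds, output the policy $\hat\pi$ of the listed triple that maximizes
$$(1-\gamma)\nu(v_i)+B\hat M_\lambda(p_i\delta_{v_i}/B).$$
If the list is empty, output any policy in $\Pi$. The method uses at most $10+4\log_2m$ folds.

## 5 Theoretical Results

Define
$$r_n=\min\Big\{1,\ \sqrt{\frac{\min\{\mathfrak C_\Pi,\mathfrak C_{\mathcal V}\}}{n}}+\frac{\mathfrak C}{n}\Big\}.$$

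### 5.1 Upper Bounds

Assumptions 3.1–3.3 are in force throughout this subsection. The first two lemmas concern the IV weights, and are proved in Appendix A.

**Lemma 5.1.** With probability at least $1-cm^{-2}$, the sets $\mathcal C_0,\mathcal C_1$ contain functions $\bar\Delta,\bar\Theta$ within $1/m$ of $\Delta^*,\Theta^*$ in sup norm, and all their members are within $c\eta$ of $\Delta^*,\Theta^*$ in $L^2(\mu)$.

We condition on this event from now on. The next lemma shows that estimating the two nuisances costs only $\eta^2$.

**Lemma 5.2.** Fix $|\phi|\le1$, $\lambda\in(0,1]$ and $u\ge1$. With probability at least $1-ce^{-u}$,
$$|\hat M_\lambda(\phi)-M(\phi)|\lesssim\lambda\|\phi\|^2+\frac{u}{\lambda m}+\eta^2 .$$

Screening keeps a near-optimal policy and makes every $L_i$ accurate to second order. The following three lemmas are proved in Appendix B.

**Lemma 5.3.** With probability at least $1-cm^{-2}$, the list from §4.2 satisfies $\max_{i\in I}L_i\ge J(\pi^*)-c\eta^2$, and every $i\in I$ satisfies
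$$\mathcal E_{p_i}(v^{\pi_i}-v_i)\lesssim\eta^2,\qquad|L_i-J(\pi_i)|\lesssim\eta^2 .$$

**Lemma 5.4.** Apply the grouping rule to $D\le m$ vectors of norm at most $C_*$, and let $\theta_{t,k}$ be the coefficients of $x_t$. Then $\sum_k|\theta_{t,k}|\le\sqrt G$ for every $t$. Moreover, for all real $y_1,\ldots,y_D$,
$$\sum_t\Big|x_t-\sum_{k<t}\theta_{t,k}x_k\Big|^2\le C_*^2G+1,\qquad\sum_t\Big(\sum_{k<t}\theta_{t,k}y_k\Big)^2\le G\sum_ky_k^2 .$$

In particular $|\phi_{t,i}|\le1$. The key lemma says that a round halves the entropy of the list at a cost governed by $\mathfrak C_{\mathcal V}$.

**Lemma 5.5.** Condition on the event of Lemma 5.3 and on all earlier rounds. If $\log|I|\le4Dh$, then the new list $I'$ satisfies $\log|I'|\le2Dh$ and
$$\mathbb E\Big[\max_{i\in I}L_i-\max_{i\in I'}L_i\Big]\lesssim\sqrt{\log m}\,\Big(\sqrt{h/m}+\eta^2\Big).$$

**Theorem 5.6.** The policy of Section 4 satisfies $\mathbb E\,\mathsf{SubOpt}(\hat\pi)\le c\log^4(2n)\,r_n$.

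*Proof.* By Lemma 5.3, the best $L_i$ in the initial list is at least $J(\pi^*)-c\eta^2$. There are at most $1+\log_2m$ thinning rounds. Lemma 5.5 applies to each of them, by induction on the size of the list. When these rounds are run, $h=k_0/2$.

Whether or not they are run, the final list has $\log|I|\le k_0$. Apply Lemma 5.2 with $u=k_0+2\log m$ and a union bound. Every criterion in §4.4 is then within $cB(\sqrt{k_0/m}+\eta^2)$ of the corresponding $L_i$. By Lemma 5.3, $L_i$ is within $c\eta^2$ of $J(\pi_i)$. The failure events contribute $O(m^{-2})$. Hence
$$\mathbb E\,\mathsf{SubOpt}(\hat\pi)\lesssim\log^{3/2}(m)\big(\sqrt{k_0/m}+\eta^2\big).$$
Substituting $m\asymp n/\log n$ gives the result. ∎

The improvement extends to dependent, nonstationary trajectories. Suppose the data are $N$ trajectories of length $T$, and define $w^\pi$ relative to their time-averaged state law $d^b$.

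The ergodicity assumption of Fu et al. has two consequences for the chain $(S_t,Z_t,U_t,A_t)$. For some $\kappa\in(0,1]$, its mixing coefficient of absolute regularity at lag $t$ is $O(e^{-\kappa t})$. So is the total variation distance between its law at time $t$ and its stationary law.

**Corollary 5.7.** Under these conditions, some learner attains the bound of Theorem 5.6 with $n=\lceil NT/(8\ell)\rceil$, where $\ell=1+\lceil3\kappa^{-1}\log(2NT)\rceil$. The constant may also depend on the constants in the two mixing bounds.

If the VF and MIS assumptions hold together, the policy class is free.

**Corollary 5.8.** Suppose also that $w^\pi\in\mathcal W$ for all $\pi\in\Pi$, and drop the covering condition on $\Pi$. Then some learner satisfies
$$\mathbb E\,\mathsf{SubOpt}(\hat\pi)\lesssim\log^5(2n)\Big(\sqrt{\frac{\mathfrak C_{\mathcal V}}n}+\frac{\mathfrak C_{\mathcal V}+\mathfrak C_{\mathcal W}+\mathfrak C_{\mathcal F_0}+\mathfrak C_{\mathcal F_1}}n\Big).$$

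Both corollaries are proved in Appendix C.

### 5.2 Lower Bounds

In this subsection the learner knows $\nu$ and the five classes. It may randomize, and may output any policy, inside or outside $\Pi$. Both results are proved in Appendix D.

**Theorem 5.9.** Fix $\gamma\in(0,1)$, $K\ge2$, $C_*\ge3$ and $C_\Delta,C_\Theta\ge2K$. For every $n$ and every five entropies of at least $4$, there are classes satisfying Assumption 3.2 such that
$$\inf_{\hat\pi}\sup\mathbb E\,\mathsf{SubOpt}(\hat\pi)\ge c\,r_n .$$
The supremum is over the confounded MDPs and data laws satisfying Assumptions 3.1 and 3.3.

Theorems 5.6 and 5.9 identify the minimax rate up to $\log^4(2n)$. Under the MIS assumptions, the minimum in $r_n$ is not available.

**Proposition 5.10.** Replace the conditions on $\mathcal V$ and $\mathcal W$ in Assumption 3.3 by $V^{\pi^*}\in\mathcal V$ and $w^\pi\in\mathcal W$ for all $\pi\in\Pi$. Then the minimax suboptimality is at least $c\min\{1,\sqrt{\mathfrak C_\Pi/n}\}$, even when the other four classes have at most two elements each.

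The same lower bound therefore applies to any doubly robust method, which must work under either set of assumptions.

## 6 Conclusion

Under the VF assumptions of Fu et al., only the smaller of the policy and value entropies matters at order $n^{-1/2}$. All five entropies matter at order $n^{-1}$.

We have not optimized the logarithms or the dependence on $\gamma,K,C_*,C_\Delta,C_\Theta$, and our method is not computationally efficient. The lower bounds are stated for $T=1$, so long trajectories might reduce some second-order terms. The lower bound for $\mathcal F_0$ uses compliance that changes sign, which the assumptions allow.

## A Analysis of Debiased Estimation

We repeatedly use Bernstein's inequality. For bounded $Y$ and $u\ge1$, with probability at least $1-2e^{-u}$,
$$|\hat{\mathbb E}Y-\mathbb EY|\lesssim\sqrt{\mathbb EY^2\,u/m}+u/m .$$
If $Y\ge0$, each of $\hat{\mathbb E}Y$ and $\mathbb EY$ is then at most twice the other plus $cu/m$. The first bound also holds for independent, non-identically distributed terms, with the second moments averaged.

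### A.1 Proof of Lemma 5.1

Consider either regression, and let $g^\circ$ be its true regression function. The excess squared loss of a candidate $g$ has mean $\|g-g^\circ\|^2$ and second moment $O(\|g-g^\circ\|^2)$. By Bernstein's inequality and a union bound, its empirical mean is within $\frac12\|g-g^\circ\|^2+c\eta^2$ of its mean, for all $g$ in the net.

Suppose some net point is within $O(\eta)$ of $g^\circ$. Then this point lies in the level set when $c_0$ is large. The empirical minimizer and all members of the level set are within $O(\eta)$ of $g^\circ$.

In the first regression $g^\circ=\Theta^*$. In the second,
$$g^\circ(s,a)=\sum_z\xi(z,a)\frac{\Theta^*(s,z)}{\hat\Theta(s,z)}\,\mathbb P(A=a\mid s,z),$$
which is within $O(\|\hat\Theta-\Theta^*\|)=O(\eta)$ of $\Delta^*$. Take $\bar\Theta$ and $\bar\Delta$ to be the nearest net points. ∎

### A.2 Proof of Lemma 5.2

Every $g\in\mathcal G$ is bounded by a constant and has $\|g\|\lesssim\eta$. Also $\log|\mathcal G|\lesssim m\eta^2$.

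**Lemma A.1.** With probability at least $1-e^{-u}$, simultaneously for all $\alpha\in[-\Lambda,\Lambda]^m$, the minimum of (1) is at most $\lambda\hat{\mathbb E}\alpha^2+c(\eta^2+u/m)$.

*Proof.* Let $\mathcal K$ be the convex hull of $\mathcal G\cup-\mathcal G$, and let
$$H(x)=\max_{|y|\le\Lambda}(xy-\lambda y^2).$$
The function $H$ is $\Lambda$-Lipschitz, and $H(0)=0$. By the minimax theorem, the minimum of (1) equals
$$\max_{g\in\mathcal K}\big\{\hat{\mathbb E}[\alpha g]-\hat{\mathbb E}'H(g)\big\}\le\lambda\hat{\mathbb E}\alpha^2+W,\qquad W=\max_{g\in\mathcal K}(\hat{\mathbb E}-\hat{\mathbb E}')H(g).$$

We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). It states that, for Rademacher signs $\varsigma_i$, a convex increasing $\Psi$, and a contraction $\varphi$ with $\varphi(0)=0$,
$$\mathbb E\Psi\Big(\tfrac12\sup_x\Big|\sum_i\varsigma_i\varphi(x_i)\Big|\Big)\le\mathbb E\Psi\Big(\sup_x\Big|\sum_i\varsigma_ix_i\Big|\Big),$$
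where the suprema are over any bounded set of vectors.

Choose the constant $t>0$ so that $4t\Lambda|g|\le1$ on $\mathcal G$. Symmetrization, contraction and the bound $\cosh x\le1+x^2$ for $|x|\le1$ give
$$\mathbb Ee^{tmW}\le\mathbb E\exp\Big(4t\Lambda\max_{g\in\mathcal G}\Big|\sum_i\varsigma_ig(S_i)\Big|\Big)\le2|\mathcal G|e^{cm\eta^2}.$$
Markov's inequality finishes the proof. ∎

Let $\tau=\lambda\|\phi\|^2+u/(\lambda m)+\eta^2$, and write $x\approx y$ if $|x-y|\lesssim\tau$. The statements below hold together with probability at least $1-ce^{-u}$.

Put $e_0=\bar\Delta/\hat\Delta-1$ and $e_1=\bar\Theta/\hat\Theta-1$. Their coordinates belong to $\mathcal G$, and on each fold $\hat{\mathbb E}[|e_0(S,\cdot)|^2+|e_1(S,\cdot)|^2]\lesssim\tau$. Moreover,
$$\hat\rho=\rho^*\big(1+e_0(S,A)\big)\big(1+e_1(S,Z)\big)+O(1/m).\tag{5}$$

Since $\lambda\hat{\mathbb E}_1\phi^2\lesssim\tau$, Lemma A.1 applied to the three transports gives
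$$\lambda\hat{\mathbb E}_2|\beta|^2+\lambda\hat{\mathbb E}_3|\omega|^2\lesssim\tau,\tag{6}$$
$$\hat{\mathbb E}_1[\hat\rho\phi e_0]\approx\hat{\mathbb E}_2[\beta^\top e_0(S,\cdot)],\tag{7}$$
$$\hat{\mathbb E}_1[\hat\rho\phi e_1]-\hat{\mathbb E}_2[\hat\rho\beta(A)e_1]\approx\hat{\mathbb E}_3[\omega^\top e_1(S,\cdot)].\tag{8}$$

**Fold 1.** By (5), $\hat\rho(1-e_0-e_1)=\rho^*+O(e_0^2+e_1^2+1/m)$. Lemma 3.4, Bernstein's inequality and the bound $\sqrt{xu/m}\le\lambda x+u/(\lambda m)$ give
$$M(\phi)\approx\hat{\mathbb E}_1[\rho^*\phi]\approx\hat{\mathbb E}_1[\hat\rho\phi(1-e_0-e_1)].\tag{9}$$

**Fold 2.** Condition on fold 1 and on the states of fold 2. This fixes $\beta$. By (5) and Lemma 3.4, the conditional mean of $\hat\rho(1-e_1)\beta(A)$ is
$$\mathbf 1^\top\beta+\beta^\top e_0(S,\cdot)+O\big(|e_1(S,\cdot)|^2+1/m\big).$$
Its conditional second moment is $O(|\beta|^2)$. Bernstein's inequality and (6) give
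$$\hat{\mathbb E}_2[\beta^\top e_0(S,\cdot)]\approx\hat{\mathbb E}_2[\hat\rho\beta(A)-\mathbf 1^\top\beta]-\hat{\mathbb E}_2[\hat\rho\beta(A)e_1].\tag{10}$$

**Fold 3.** Condition on folds 1 and 2 and on the states of fold 3. The conditional mean of $\omega(Z)/\hat\Theta(S,Z)$ is $\mathbf 1^\top\omega+\omega^\top e_1(S,\cdot)+O(1/m)$. In the same way,
$$\hat{\mathbb E}_3[\omega^\top e_1(S,\cdot)]\approx\hat{\mathbb E}_3[\omega(Z)/\hat\Theta(S,Z)-\mathbf 1^\top\omega].\tag{11}$$

Substituting (7), (10), (8) and (11) into (9), in that order, yields $M(\phi)\approx\hat M_\lambda(\phi)$. ∎

## B Analysis of Screening and Thinning

We record two consequences of the discretization. First, the Bellman equation gives, for all $\pi\in\bar\Pi$ and all $s$,
$$\Big|\sum_a\pi(a\mid s)\,\mathbb E_a[\delta_{v^\pi}\mid s]\Big|\le\frac2m,\qquad|(1-\gamma)\nu(v^\pi)-J(\pi)|\le\frac1m.\tag{12}$$

Second, let $\pi^\circ,w^\circ$ be the net points nearest to $\pi^*,w^{\pi^*}$, and let $p^\circ=w^\circ\pi^\circ$. The performance difference identity and the flow equation for $d^{\pi^*}$ give
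$$J(\pi^\circ)\ge J(\pi^*)-c/m,\qquad|F_{p^\circ}(g)|\le c\|g\|_\infty/m.\tag{13}$$
This is our only use of $w^{\pi^*}\in\mathcal W$ in Theorem 5.6. The bounds (13) remain true if $w^{\pi^*}$ is defined relative to a law within total variation distance $O(1/m)$ of $\mu$.

### B.1 Proof of Lemma 5.3

The tests in (2) integrate the functions $p(f-\gamma f')$, $p(f^2-\gamma f'^2)$ and $pf\delta_v$. By Lemma 3.4, each such function $\phi$ satisfies $\|\phi\|^2\lesssim\mathcal E_p(f)$. We also have $\|\hat\rho-\rho^*\|\lesssim\eta$, and there are $e^{O(m\eta^2)}$ tests.

Cauchy–Schwarz, Bernstein's inequality and a union bound therefore show that, with probability at least $1-cm^{-2}$, every test satisfies
$$|\tilde M(\phi)-M(\phi)|\lesssim\eta\,\mathcal E_p(f)^{1/2}+\eta^2,\qquad\hat{\mathcal E}_p(f)+\eta^2\asymp\mathcal E_p(f)+\eta^2 .$$
By (12) and (13), all population test values of $(\pi^\circ,w^\circ,v^{\pi^\circ})$ are $O(1/m)$. This triple is therefore accepted when $c_1$ is large.

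Now take any accepted triple, and let $f=v^\pi-v$. Put $x=M(pf^2)$ and $y=M(pf'^2)$. The three population test values are at most
$$t=c\big(\eta\sqrt{x+y}+\eta^2\big)$$
in absolute value.

Since $F_p(f^2)=x-\gamma y-(1-\gamma)\nu(f^2)$, the second test gives $\gamma y\le x+t$. Next, $\delta_v=\delta_{v^\pi}+f-\gamma f'$. The third test, (12) and Cauchy–Schwarz then give $x-\gamma\sqrt{xy}\le2t$. Finally,
$$\gamma\sqrt{xy}\le\sqrt\gamma\,(x+\gamma y)/2\le\sqrt\gamma\,x+t/2 .$$
Hence $(1-\sqrt\gamma)x\le3t$, and so $x+y\lesssim t$. By the definition of $t$, this implies $\mathcal E_p(f)=x+y\lesssim\eta^2$ and $t\lesssim\eta^2$.

Using (12) and the first test,
$$(1-\gamma)\nu(v)+M(p\delta_v)=(1-\gamma)\nu(v^\pi)+F_p(f)+O(1/m)=J(\pi)+O(\eta^2).$$
The list contains a triple with policy $\pi^\circ$, so (13) gives the remaining claim. ∎

### B.2 Proof of Lemma 5.4

Each vector added to group $g$ at least doubles $\det\Sigma_g$. Since $\det(m\Sigma_g)\le(1+C_*^2m^2)^K$, every group has at most $G$ members.

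Suppose $x$ joins a group $g\ge2$, and let $\Sigma$ be the matrix of group $g-1$ at that time. The residual is $r=x-\sum_k\theta_kx_k=\Sigma^{-1}x/m$, and
$$\sum_k\theta_k^2+m|r|^2=x^\top\Sigma^{-1}x\le1 .$$
Thus $\sum_k|\theta_k|\le\sqrt G$ and $|r|^2\le1/m$.

A vector that joins no group also has squared residual at most $1/m$. The remaining vectors are in group 1, and each has squared residual at most $C_*^2$. This proves the first displayed inequality of the lemma.

For the second, a vector in group $g\ge2$ contributes at most $\sum_{k\in\text{group }g-1}y_k^2$, by Cauchy–Schwarz. Each $y_k^2$ is charged only by members of the next group, and hence at most $G$ times. ∎

### B.3 Proof of Lemma 5.5

At most $D|\bar{\mathcal V}|^{D+1}\le e^{2Dh}$ triples are kept, which proves the bound on the size.

Let $i^*$ maximize $L_i$ over $I$, and let $v=v_{i^*}$. The anchor $j_t$ depends on the guess only through $\tilde v_1,\ldots,\tilde v_{t-1}$. By recursion on $t$, exactly one guess satisfies
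$$\tilde v_t=v^{\pi_{j_t}}\quad\text{for all }t .$$
We analyze this guess only. Along it, the functions $\phi_{t,i}$ are determined before block $t$ is read.

**The scores have the right means.** The coefficients in (3) depend only on the state. By (12) and Lemma 5.4, for all $t$ and all $i\in I_v$,
$$B\,M(\phi_{t,i})=L_i-(1-\gamma)\nu(v)+O(B/m).\tag{14}$$

**The anchors have small second moments.** Put $y_k=p_{j_k}(\delta_v-\delta_{\tilde v_k})$. Since $v_{j_k}=v$, Lemmas 3.4 and 5.3 give $\|y_k\|^2\lesssim\eta^2$. The score of the $t$-th anchor can be written as
$$B\phi_{t,j_t}=\Big(p_{j_t}-\sum_{k<t}\theta_{t,k}\,p_{j_k}\Big)\delta_v+\sum_{k<t}\theta_{t,k}\,y_k .$$

Apply Lemma 5.4 at each fixed transition, with $x_t=p_{j_t}(S,\cdot)$. As $G\lesssim B^2$, we get $\sum_t\phi_{t,j_t}^2\lesssim1+\sum_ky_k^2$ pointwise. Integrating over a new transition gives, for every realization of the anchors,
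$$\sum_{t\le D}\|\phi_{t,j_t}\|^2\lesssim1+D\eta^2.\tag{15}$$

**The best triple has a score with small second moment.** Index the observations read in Step 2 by $\tau$. Let $q_\tau$ be the normalized weights before observation $X_\tau$. If $\tau$ is in block $t$, let $g_\tau(i)=\phi_{t,i}(X_\tau)^2\in[0,1]$.

We use the exponential weights argument of Freund and Schapire (1997). Since $e^x\le1+2x$ on $[0,1]$, comparing the final weight of $i^*$ with the total weight gives
$$\sum_\tau g_\tau(i^*)\le\log|I|+2\sum_\tau\langle q_\tau,g_\tau\rangle .$$

Given the past, $g_\tau(i)$ has mean $\|\phi_{t,i}\|^2$. Also, $j_t$ is drawn from the average of $q_\tau$ over block $t$. With $m_0=\lfloor m/D\rfloor\ge m/(2D)$, taking expectations yields
$$m_0\sum_t\mathbb E\|\phi_{t,i^*}\|^2\le\log|I|+2m_0\sum_t\mathbb E\|\phi_{t,j_t}\|^2 .$$
By (4), (15) and $\log|I|\le4Dh$,
$$\mathbb E\min_{t\le D}\|\phi_{t,i^*}\|^2\lesssim1/D+\eta^2.\tag{16}$$

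**The pessimistic choice is nearly as good.** Condition on Step 2, and put
$$u=4Dh+3\log m,\qquad\epsilon=\sqrt{h/m}+\eta^2 .$$
By (4) and the choice of $\lambda$, we have $u/(\lambda m)\lesssim\epsilon$ and $\lambda/D\le\epsilon$.

Apply Lemma 5.2, and Bernstein's inequality for $\hat{\mathbb E}_1\phi^2$, with a union bound over $t$ and $i$. For large $c_2$, with probability at least $1-cm^{-2}$, every score $\phi=\phi_{t,i}$ satisfies
$$M(\phi)-c(\lambda\|\phi\|^2+\epsilon)\le\hat M_\lambda(\phi)-c_2\lambda\hat{\mathbb E}_1\phi^2\le M(\phi)+c\epsilon .$$
By (14), the triple $i_t$ kept at step $t$ then satisfies
$$L_{i_t}\ge L_{i^*}-cB\big(\lambda\|\phi_{t,i^*}\|^2+\epsilon\big).$$

Choose the best $t$, take expectations, and use (16). The $L_i$ are bounded, so the failure event contributes $O(m^{-2})$. The expected loss is $O(B\epsilon)$, and $B\lesssim\sqrt{\log m}$. ∎

## C Proofs of the Corollaries

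### C.1 Proof of Corollary 5.7

If $T<8\ell$, take one transition at a uniformly random time from each trajectory. This gives $N\ge n$ independent transitions with state law $d^b$.

Otherwise, take from each trajectory one *early* transition at a uniform time in $[0,\ell)$, and *late* transitions at the times $2\ell,3\ell,\ldots$ below $T$. There are at least $n$ late transitions in total.

Berbee's (1979) coupling replaces a variable by an independent copy, with failure probability equal to its mixing coefficient with the past. Up to total variation $O((NT)^{-2})$, we may therefore treat all these transitions as independent, and the late ones as stationary. Let $\alpha=\ell/T$. The mixture of the early and stationary state laws with weights $\alpha$ and $1-\alpha$ is within $O((NT)^{-2})$ of $d^b$. Also $n\alpha\le N/4$.

If $N\ge3\log n$, draw $n$ samples from this mixture by independent coin flips. The early transitions run out with probability at most $(e/4)^N\le1/n$.

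If $N<3\log n$, use only late transitions. Their state law is within $\alpha+O((NT)^{-2})=O(1/m)$ of $d^b$.

In both cases (13) holds, so the proof of Theorem 5.6 applies. ∎

### C.2 Proof of Corollary 5.8

We may assume $\mathfrak C_{\mathcal V}\le n/16$. Set aside the states of $k=\lceil\sqrt{n\mathfrak C_{\mathcal V}}\rceil$ transitions. Partition $\Pi$ according to the action probabilities at these states, rounded down to multiples of $1/n$. Let $\Pi'$ contain one policy from each cell, so that $\log|\Pi'|\lesssim k\log n$.

For $v$ in a $(1/n)$-net of $\mathcal V$, define
$$a_v(s)=\sum_a\pi^*(a\mid s)\,\mathbb E_a[\delta_v\mid s],\qquad E_v=\Big\{s:|a_v(s)|>\frac{2+2K/(1-\gamma)}n\Big\}.$$
These sets do not depend on the data. By a union bound, with probability at least $1-1/n$, every $E_v$ that contains none of the $k$ states has
$$\mu(E_v)\le(\mathfrak C_{\mathcal V}+1)\log(n)/k .$$

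Let $\pi'\in\Pi'$ represent the cell of $\pi^*$, and let $v$ be the net point nearest to $V^{\pi'}$. The Bellman equation for $\pi'$ shows that $E_v$ contains none of the $k$ states. Hence
$$J(\pi^*)-J(\pi')\le\int w^{\pi^*}a_v\,\mathrm d\mu+\frac1n\lesssim\log(n)\sqrt{\mathfrak C_{\mathcal V}/n}.$$

All density ratios are realizable, so Assumption 3.3 holds for $\Pi'$. Apply Theorem 5.6 to $\Pi'$ and the remaining data. The entropy of $\Pi'$ contributes $k\log(n)/n\lesssim\log(n)\sqrt{\mathfrak C_{\mathcal V}/n}$ to the rate. ∎

## D Proofs of the Lower Bounds

It suffices to prove a lower bound for each of the six terms of $r_n$ separately.

Every instance has an absorbing state $\bot$ with zero reward, reached within three steps. Unless stated otherwise, $Z$ is uniform and $A=Z$. Reward noise can be included in $U$. The policy $\pi^*$ is always optimal among all policies.

The classes other than $\Pi$ consist of the functions that realizability requires, and we close $\mathcal W$ under negation. A class with at most $2^{\mathfrak C_{\mathcal H}}$ elements satisfies Assumption 3.2(a). Direct calculation shows that every required density ratio is at most $3$.

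### D.1 The First-Order Term and Proposition 5.10

Let $d=\lfloor\min\{\mathfrak C_\Pi,\mathfrak C_{\mathcal V}\}\rfloor$ and $\varepsilon=\frac14\min\{1,\sqrt{d/n}\}$. The law $\mu=\nu$ puts mass $1/(2d)$ on each state in $[d]$ and the rest on $\bot$. All actions lead to $\bot$.

In the model indexed by $\sigma\in\{\pm1\}^d$, the reward at $s\in[d]$ is $\pm1$. Its mean is $\sigma_s\varepsilon$ for action 1 and $-\sigma_s\varepsilon$ for the other actions. Let $\Pi=\{1,2\}^d$. There are $2^d$ value functions and a single density ratio.

Changing one sign changes the data law by a Kullback–Leibler divergence of at most $3n\varepsilon^2/(2d)\le3/32$. By Pinsker's inequality, it changes the law by at most $1/4$ in total variation. For any policy, the two losses at state $s$ under $\sigma_s=\pm1$ add up to $(1-\gamma)\varepsilon/d$. Averaging over $\sigma$ and summing over $s$, as in Assouad's lemma, gives a risk of at least $\frac38(1-\gamma)\varepsilon$.

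For Proposition 5.10, take $d=\lfloor\mathfrak C_\Pi\rfloor$. The function $V^{\pi^*}$ equals $\varepsilon$ on $[d]$ in every model, so $\mathcal V$ needs only this function and its negative.

### D.2 A Testing Bound

Fix one of the five classes, say $\mathcal H$, and put
$$d=\lfloor\mathfrak C_{\mathcal H}\rfloor-2,\qquad\epsilon=\min\{1/2,\ d/(100n)\},\qquad\mathcal X=\{\pm1\}^{2^d}.$$
In the constructions below, $\mathcal H$ has at most $2^{d+2}$ elements, and each other class has at most $16$.

We use the standard second-moment bound for mixtures (Ingster and Suslina, 2003). Suppose $Q_j=(1+\psi_j)Q_0$ for $j\le2^d$, where the $\psi_j$ are orthogonal in $L^2(Q_0)$ and $\int\psi_j^2\,\mathrm dQ_0\le\epsilon$. Then
$$\chi^2\Big(2^{-d}\sum_jQ_j^{\otimes n}\,\Big\|\,Q_0^{\otimes n}\Big)\le2^{-d}\big((1+\epsilon)^n-1\big)\le\frac1{100}.\tag{17}$$
The total variation distance is therefore at most $1/20$.

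Each construction has two families of models with the following properties.

- The uniform mixtures of their data laws are within total variation $1/10$, by (17).
- The suboptimality of any policy is constant within each family, and its two values add up to at least $c\epsilon$.

Every learner then has risk at least $\frac9{20}c\epsilon$, which is of order $\min\{1,\mathfrak C_{\mathcal H}/n\}$.

### D.3 The Classes $\mathcal V$, $\mathcal W$ and $\Pi$

The states are $s_0$, the points $x\in\mathcal X$, two states $s_{\rm c}$ and $s_{\rm u}$, and $\bot$. The law $\nu$ has mass $\epsilon$ at $s_0$. The law $\mu$ has mass $\epsilon/3$ on each of $s_0$, $s_{\rm c}$ and the uniform law on $\mathcal X$. Both put their remaining mass on $\bot$. In particular, $s_{\rm u}$ is not covered.

At $s_0$, action 1 *enters*: it pays zero and moves to a random $x\in\mathcal X$. Every other action *declines*: it pays $r_0$ and moves to $\bot$. The states $s_{\rm c}$ and $s_{\rm u}$ both lead to $\bot$, and $s_{\rm c}$ pays $1$.

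One family is a single null model, in which entry is uniform on $\mathcal X$ and $s_{\rm u}$ pays $-1$. The other family consists of models $j\le2^d$, in which $s_{\rm u}$ pays $1$. The remaining details are as follows, with zero reward where none is specified.

| $\mathcal H$ | $r_0$ | Null model at $x$ | Entry in model $j$ | Model $j$ at $x$ |
|---|---|---|---|---|
| $\mathcal V$ | $-\gamma/2$ | pay a fair sign, go to $\bot$ | uniform on $\{x_j=-1\}$ | pay $x_j$, go to $\bot$ |
| $\mathcal W$ | $\gamma^2/2$ | go to $s_{\rm c}$ or $s_{\rm u}$ with equal probability | uniform on $\{x_j=1\}$ | go to $s_{\rm c}$ if $x_j=1$, and otherwise to $s_{\rm u}$ |
| $\Pi$ | $\gamma^2/2$ | as for $\mathcal W$ | uniform on $\mathcal X$ | action $\pi_j(x)$ goes to $s_{\rm c}$; the other action in $\{1,2\}$ goes to $s_{\rm u}$; actions above 2 behave as in the null model |

In the first two rows, $\Pi$ consists of the constant policies 1 and 2. In the third row, it consists of one declining policy and the policies $\pi_j$. The policy $\pi_j$ enters, and then plays 1 if $x_j=1$ and 2 otherwise.

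**Realizability.**

- *Row $\mathcal V$.* Entering is optimal in the null model, and declining is optimal in model $j$. Two density ratios and $2(2^d+1)$ value functions suffice.
- *Row $\mathcal W$.* Declining is optimal in the null model. Entering is optimal in model $j$, and it avoids $s_{\rm u}$. Every $x$ has value $0$ in the null model and value $\gamma$ in model $j$. Four value functions and $2^d+1$ density ratios suffice.
- *Row $\Pi$.* The same four value functions suffice. In model $j$, the policy $\pi_j$ is optimal and avoids $s_{\rm u}$. Its density ratio does not depend on $j$, so two density ratios suffice.

**Indistinguishability.** Let $Q_0$ be the law of a transition in the null model. In each row, $\psi_j$ is the $j$-th coordinate of the current or next state in $\mathcal X$, multiplied by a factor in $\{0,\pm1\}$. This factor does not involve that state or $j$, and it vanishes when $S=\bot$. For example, in row $\mathcal V$ we have $\psi_j=-S'_j$ on entry and $\psi_j=S_jR$ when $S\in\mathcal X$. Under $Q_0$, the state in $\mathcal X$ is uniform and independent of the factor. Hence (17) applies.

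**Separation.** In every model, the value of a policy depends only on its probability of entering. The optimal decision differs between the two families. The two suboptimalities add up to at least $(1-\gamma)\gamma^2\epsilon/2$.

### D.4 The Classes $\mathcal F_0$ and $\mathcal F_1$

The states are $\mathcal X$ and $\bot$. The law $\mu=\nu$ puts mass $\epsilon$ uniformly on $\mathcal X$ and the rest on $\bot$. All actions lead to $\bot$. The two families are indexed by $\sigma=\pm1$, and the models in each family by $j\le2^d$.

At $x\in\mathcal X$, the confounder $U$ is a fair sign. Action 1 pays $\pm1$ with mean $\sigma/10+U/2$, and the other actions pay zero. Let $\Pi$ consist of the constant policies 1 and 2. Three value functions and one density ratio suffice. For any policy, the suboptimalities under $\sigma=\pm1$ add up to $(1-\gamma)\epsilon/10$.

**The class $\mathcal F_0$.** Let $Z$ be uniform, and let
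$$b(a\mid x,U,z)=\frac1K+\frac{x_j}{2K}\Big(\mathbb 1\{a=z\}-\frac1K\Big)-\frac{\sigma U}{5K}\big(\mathbb 1\{a=1\}-\mathbb 1\{a=2\}\big).$$
This is a probability vector, and $\Delta^*=x_j/(2K)$. After averaging over $x_j=\pm1$, the pair $(Z,A)$ is uniform, and
$$\mathbb E[R\,\mathbb 1\{A=1\}\mid Z]=\frac{\sigma}{10K}-\frac{\sigma}{10K}=0 .$$

**The class $\mathcal F_1$.** Write $\xi_z=\xi(z,1)$, and let $\Theta^*(x,z)=(1+x_j\xi_z/2)/K$. Let
$$b(a\mid x,U,z)=\frac12\mathbb 1\{a=z\}+\frac{1+\vartheta U}4\mathbb 1\{a=1\}+\frac{1-\vartheta U}4\mathbb 1\{a=2\},$$
where
$$\vartheta=-\frac\sigma{10}\Big(2+\frac4K+\frac{8(K-1)}Kx_j\Big).$$
Then $|\vartheta|\le1$, $\Theta^*\ge1/(2K)$ and $\Delta^*=1/2$. The law of $(Z,A)$ given $x$ does not depend on $\sigma$.

Using $\mathbb 1\{z=1\}-1/K=(K-1)\xi_z/K$, we find
$$\mathbb E[R\,\mathbb 1\{A=1,Z=z\}\mid x]=\frac{\sigma(K-1)}{10K^2}\Big(1+\frac{x_j\xi_z}2\Big)\Big(\frac{\xi_z}2-x_j\Big)=\frac{\sigma(K-1)}{10K^2}\Big(\frac{\xi_z^2}4-1\Big)x_j .$$
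This also averages to zero over $x_j=\pm1$.

**Indistinguishability.** In both constructions, the law of $(Z,A,R)$ given $x$ depends on $x$ only through $x_j$. Its average over $x_j=\pm1$ is a law $\bar Q$ that does not depend on $\sigma$. The conditional law is therefore $(1+x_j\psi^\sigma)\bar Q$ for some function $\psi^\sigma(z,a,r)$ with $|\psi^\sigma|\le1$.

Let $Q_0$ be the law of a transition that uses $\bar Q$ at every $x$. Then (17) applies to each of the two families with this same $Q_0$. This completes the proof of Theorem 5.9. ∎
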